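# Beyond Regularized OBD: Optimal Competitive Ratios for Smoothed Online Optimization with Bregman Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online convex optimization in $\mathbb R^d$ when the hitting costs are $m$-strongly convex and the movement cost is the Bregman divergence of an $\alpha$-strongly convex, $\beta$-smooth potential. Write $\kappa=\beta/\alpha$ and $N=\sqrt{\beta/m}$. The best known competitive ratio, that of Regularized Online Balanced Descent (R-OBD), is of order $N\sqrt\kappa$, and the best known lower bound is of order $N$. We close this gap. For every $d$ and all $m\le\alpha\le\beta$, the optimal ratio of a randomized algorithm against an oblivious adversary is

$$\Theta\Big(N\cdot\min\big\{d\kappa^{1/4},\ (d\kappa)^{1/3},\ \sqrt{dN},\ \sqrt\kappa\big\}\Big),$$

with absolute constants. In every fixed dimension this replaces $\sqrt\kappa$ by $\kappa^{1/4}$. Randomization is necessary: already in dimension ten, every deterministic algorithm has ratio $\Omega(N\sqrt\kappa)$ for small $m$. We also determine the optimal ratio for non-convex hitting costs with quadratic growth. For squared $\ell_2$ movement and $m\le1$ it is $\Theta(\min\{d/\sqrt m,1/m\})$.

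## 1 Introduction

In Smoothed Online Convex Optimization (SOCO), a learner sees a function $f_t$ in each round, responds with a point $x_t\in\mathbb R^d$, and is charged a *hitting cost* $f_t(x_t)$ plus a *movement cost* $c(x_t,x_{t-1})$. The model arose in data center management [12] and has applications to regression and control [9]. It is a continuous relative of metrical task systems [5].

Competitive algorithms in high dimension began with Online Balanced Descent (OBD) [7], which is $(3+O(1/m))$-competitive for $m$-strongly convex hitting costs and squared $\ell_2$ movement [9]. Goel, Lin, Sun and Wierman [8] then introduced Regularized OBD (R-OBD). Their main theorem allows the movement cost to be the Bregman divergence of any $\alpha$-strongly convex, $\beta$-smooth potential, and gives the ratio

$$\frac12\left(1+\sqrt{1+\frac{4\beta^2}{\alpha m}}\right)=\Theta\big(1+N\sqrt\kappa\big),\qquad \kappa=\frac\beta\alpha,\quad N=\sqrt{\frac\beta m}.\tag{1}$$

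They prove a matching lower bound for squared $\ell_2$ movement, where $\kappa=1$.

Later work on squared $\ell_2$ movement weakened strong convexity to quadratic growth. For convex costs of this kind, Zhang et al. [16] obtain the ratio $1+2/\sqrt m$, and He et al. [10] find the exact dimension-free optimum. Without convexity, Lin et al. [13] obtain $O(1+1/m)$. Zhang et al. sharpen this to $1+4/m$ and ask whether an algorithm that accounts for movement can do better.

To our knowledge, the bound (1) has been neither improved nor matched for $\kappa>1$, which leaves a gap of order $\sqrt\kappa$.

**Contributions of this paper.** We close this gap in every dimension when $m\le\alpha$, a range that includes the limit $m\to0^+$ emphasized in [8]. The answers involve two quantities:

$$\Gamma=\min\big\{d\kappa^{1/4},(d\kappa)^{1/3},\sqrt{dN},\sqrt\kappa\big\},\qquad \Gamma'=\min\big\{d\kappa^{1/4},\sqrt{dN},N\big\}.$$

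First, Theorem 1 shows that every randomized algorithm has ratio $\Omega(N\Gamma)$ on strongly convex costs and $\Omega(N\Gamma')$ on costs with quadratic growth.

Second, Theorem 2 shows that (1) has the optimal order among deterministic algorithms when $d\ge10$ and $m$ is small. Any improvement in order must therefore use randomization. By contrast, randomization never helps when the per-round cost is jointly convex in $(x_t,x_{t-1})$ [3, 10].

Third, we give two randomized algorithms that match Theorem 1 in every norm. Dual Tracking is $O(N\Gamma')$-competitive without convexity (Theorem 3). Our main result is that Anchored Descent is $O(N\Gamma)$-competitive for convex costs (Theorem 4). This improves the order of (1) whenever $d=o(\sqrt\kappa)$, under weaker assumptions on the hitting costs.

Finally, Section 5 gives the optimal order in each fixed dimension for all $m>0$. It also answers the question of [16] for randomized algorithms and $m\le1$, up to constant factors.

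## 2 Model & Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and a starting point $x_0$. The potential $h:\mathbb R^d\to\mathbb R$ is differentiable, and its divergence $D_h(x\|y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies

$$\tfrac\alpha2\|x-y\|^2\le D_h(x\|y)\le\tfrac\beta2\|x-y\|^2 .$$

The cost of a sequence of actions is $\sum_{t=1}^T\big(f_t(x_t)+D_h(x_t\|x_{t-1})\big)$. The learner knows the norm, $h$, $\alpha$, $\beta$ and $m$.

Each $f_t:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and has *quadratic growth*: there is a point $v_t$ with $f_t(v_t)<\infty$ and

$$f_t(x)\ge f_t(v_t)+\tfrac m2\|x-v_t\|^2\quad\text{for all }x.$$

Strong convexity with parameter $m$ implies this condition. Infinite values can encode constraints.

**Competitive ratio.** An algorithm is $C$-competitive if $\mathbb E\,cost(ALG)\le C\cdot cost(OPT)$ for every fixed sequence of hitting costs, where $OPT$ is the best sequence of actions in hindsight. Thus the adversary is oblivious to the learner's coins, and no additive constant is allowed. For deterministic algorithms this is the definition in [8]. The *optimal ratio* for $(d,m,\alpha,\beta)$ is the best achievable ratio for the worst norm and potential. The symbols $O$, $\Omega$, $\Theta$, $\lesssim$ and $\gtrsim$ hide only absolute constants.

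**Regularized OBD.** R-OBD plays the minimizer of $f_t(x)+\lambda_1D_h(x\|x_{t-1})+\lambda_2D_h(x\|v_t)$. By [8, Theorem 4], suitable weights give the ratio (1) on differentiable $m$-strongly convex hitting costs.

**Normalization.** Dividing all costs by $\beta$ preserves $N$ and $\kappa$. A ratio $C\ge1$ for the shifted costs $f_t-f_t(v_t)$ implies the same ratio for the original ones. In algorithms and proofs we therefore take

$$\beta=1,\qquad \alpha=1/\kappa,\qquad m=1/N^2,$$

and in upper bounds we also take $f_t(v_t)=0$. The condition $m\le\alpha$ becomes $N\ge\sqrt\kappa$. We write $F=\nabla h$ and $D=D_h$, and $\Delta a_t=a_t-a_{t-1}$ for any sequence.

## 3 Lower Bounds

We begin with a bound that applies to all algorithms.

**Theorem 1.** *Let $d\ge1$ and $m\le\alpha\le\beta$, and consider the $\ell_2$ norm.*

*(a) For some potential, every randomized algorithm has competitive ratio $\Omega(N\Gamma)$ on differentiable $m$-strongly convex hitting costs.*

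*(b) For some potential, every randomized algorithm has competitive ratio $\Omega(N\Gamma')$ on hitting costs with quadratic growth.*

As in [8, Theorem 1], the offline solution travels slowly toward a destination that is revealed late. We add a potential with exponentially many cones in which movement is cheap. The gradient at the learner's position acts as a bet on which cone contains the offline solution. The adversary then discards half of the cones at a time, as in mistake-bound arguments [14].

If the adversary can see where the learner stands, ten dimensions are enough to force the ratio (1), up to a constant.

**Theorem 2.** *Let $d\ge10$ and $m\le\alpha^3/\beta^2$, and consider the $\ell_2$ norm. For some potential, every deterministic algorithm has competitive ratio $\Omega(N\sqrt\kappa)$ on differentiable $m$-strongly convex hitting costs.*

Here movement along the surface of a cylinder is cheap, and movement inside it is expensive. A learner near the surface can be forced to move by a request that disturbs only a small fraction of the possible offline solutions. The proof also applies to each run of a randomized algorithm whose past actions are visible to the adversary. The improvements below therefore require an oblivious adversary.

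## 4 Algorithms

Our starting point is the inequality $D(x\|y)\le\|F(x)-F(y)\|_*\|x-y\|$, which says that long moves are cheap if the gradient changes little. The position of a good offline solution can fluctuate on a time scale of $N/\sqrt\kappa$ rounds, but its gradient fluctuates only on the longer scale of $N$ rounds. Our first algorithm uses randomization to keep its own gradient similarly stable. The second consults the first only occasionally and uses convexity in between.

### 4.1 Dual Tracking

The algorithm uses a subroutine on the metric space

$$B=\{(p,e):\|p\|_*\le1,\ \|e\|\le1\},\qquad \rho\big((p,e),(p',e')\big)=\max\big\{\|p-p'\|_*^{1/2},\ \|e-e'\|\big\},$$

which has diameter at most $2$. Call a sequence $(u_j)$ in $B$ *regular* if $\sum_l\rho(u_{j_l},u_{j_{l+1}})^2\le1$ for all $j_1<j_2<\cdots$.

The subroutine receives at most $S$ loss functions $\ell_j:B\to[0,\infty]$. Let $K\ge1$ be the least integer with $8^K\ge S$. For $1\le k\le K$, fix a $2^{-k}$-net $\mathcal N_k$ of $B$. The usual volume bound, applied to each factor, allows $n_k:=|\mathcal N_k|\le(3\cdot2^k)^{3d}$. A *state* is a tuple $s\in\prod_k\mathcal N_k$. Define the cell of a state, and the distance between states, by

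$$C(s)=\{u\in B:\rho(u,s_k)\le2^{1-k}\text{ for all }k\},\qquad \mathsf d(s,s')=\sum_k6^{-k}\,\mathbf 1[s_k\ne s'_k].$$

Let $\Phi_n$ be the distribution function on $(0,1)$ given by $\Phi_n(\xi)=((n+1)^\xi-1)/n$.

> **Algorithm 1: Tracker**
>
> 1. Draw independent $\xi_{k,i}\sim\Phi_{n_k}$ for $k\le K$ and $i\in\mathcal N_k$. Set $G(s)=\sum_k6^{-k}\xi_{k,s_k}$ and $W_0=0$.
> 2. On receiving $\ell_j$, set $\bar\ell_j(s)=\inf_{C(s)}\ell_j$, with $\inf\emptyset=\infty$, and $W_j(s)=\min_{s'}\{W_{j-1}(s')+\bar\ell_j(s')+\mathsf d(s',s)\}$.
> 3. Let $s^j$ minimize $W_j+G$. Output $u_j\in C(s^j)$ with $\ell_j(u_j)\le\bar\ell_j(s^j)+1/S$.

The Tracker combines several known ideas. It applies follow-the-perturbed-leader [11] to the work function of a task system [5]. The shape of $\Phi_n$ is the shifted exponential of online primal-dual algorithms [2]. Multiscale decompositions are standard for task systems [6], and giving one point several states resembles multi-embedding [4].

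To apply the Tracker to SOCO, fix an integer $1\le b\le N$. Divide time into *blocks* of $b$ rounds, and group the blocks into *epochs* of $S=\lceil N/b\rceil$ blocks. An epoch has between $N$ and $2N$ rounds. Summarize block $j$ by

$$g_j(z)=\inf\Big\{\sum_{i=1}^bf_{(j-1)b+i}(w_i)+\frac1{2\kappa}\sum_{i=2}^b\|\Delta w_i\|^2\ :\ w_b=z\Big\}.\tag{2}$$

Let $\omega=\min\{1,\sqrt\kappa/N\}$. Starting from $c_0=x_0$ and $q_0=F(x_0)$, maintain the moving averages

$$c_t=(1-\omega)c_{t-1}+\omega v_t,\qquad q_t=\big(1-\tfrac1N\big)q_{t-1}+\tfrac1NF(v_t).$$

For $E>0$, define the injective map

$$\zeta_j^E(z)=\left(\frac{F(z)-q_{jb}}{\sqrt{NE}},\ \frac{z-c_{jb}}{\sqrt{\kappa E/\omega}}\right).$$

Suppose block $j$ lies in the epoch that starts with block $j_0$. Call $E$ *feasible at $j$* if there are points $z'_{j_0},\dots,z'_j$ such that $\sum_ig_i(z'_i)\le E$ and $(\zeta_i^E(z'_i))_i$ is a regular sequence in $B$. Increasing $E$ preserves feasibility, and all large $E$ are feasible. The infimum $E_j^*$ of the feasible values is nondecreasing within an epoch.

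> **Algorithm 2: Dual Tracking** (selects the *anchor* $z_j$ in round $jb$)
>
> 1. If $E_j^*=0$, set the *budget* to $0$ and return $z_j=c_{jb}$.
> 2. Otherwise let the budget $E$ be the least integer power of $2$ strictly above $E_j^*$. If the epoch is new or the budget has changed, start a fresh Tracker. The blocks served by one Tracker form a *phase*.
> 3. Give the Tracker the loss equal to $g_j(z)/E$ at each point $\zeta_j^E(z)\in B$, and to $\infty$ elsewhere. Return the point $z_j$ for which $\zeta_j^E(z_j)$ is its output.

Budgets, phases and losses depend only on the input. Lemma 4 shows that the output in step 3 has finite loss, so $z_j$ exists. For $b=1$ we have $g_t=f_t$, and playing $x_t=z_t$ is a complete algorithm.

**Theorem 3.** *Consider hitting costs with quadratic growth, not necessarily convex, and any norm and potential. Dual Tracking with $b=1$ is $O(N\Gamma')$-competitive if $m\le\alpha$. It is $O(\sqrt{dN\kappa})$-competitive if $\alpha\le m\le\beta$.*

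### 4.2 Anchored Descent

For convex costs we can use longer blocks and fill them with R-OBD steps having $\lambda_1=1$ and $\lambda_2=0$. Periodic synchronization also appears in [13], where the learner synchronizes with the minimizers $v_t$. Here it synchronizes with the anchors.

> **Algorithm 3: Anchored Descent** (block length $b$)
>
> 1. If $t=jb$, play the anchor $x_t=z_j$ from Algorithm 2.
> 2. Otherwise play $x_t=\arg\min_x\{f_t(x)+D(x\|x_{t-1})\}$.

**Theorem 4.** *Consider convex hitting costs with quadratic growth, any norm and potential, and $m\le\alpha$. Choose the block length according to the smallest term of $\Gamma$:*

- *$b=1$ if it is $d\kappa^{1/4}$ or $\sqrt{dN}$;*
- *$b=\lfloor N(d/\kappa^2)^{1/3}\rfloor$ if it is $(d\kappa)^{1/3}$;*
- *$b=\lfloor N/\sqrt\kappa\rfloor$ if it is $\sqrt\kappa$.*

*Then Anchored Descent is $O(N\Gamma)$-competitive.*

Together with Theorem 1, this shows that the optimal ratio is $\Theta(N\Gamma)$, both for strongly convex costs and for convex costs with quadratic growth. Once $N\ge\kappa^{2/3}$, the term $\sqrt{dN}$ can be dropped, and three regimes remain.

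| Dimension | Guarantee of R-OBD | Optimal order |
|---|---|---|
| $d\le\kappa^{1/8}$ | $N\sqrt\kappa$ | $Nd\kappa^{1/4}$ |
| $\kappa^{1/8}\le d\le\sqrt\kappa$ | $N\sqrt\kappa$ | $N(d\kappa)^{1/3}$ |
| $d\ge\sqrt\kappa$ | $N\sqrt\kappa$ | $N\sqrt\kappa$ |

## 5 Fixed Dimension and Squared $\ell_2$ Movement

In fixed dimension the restriction $m\le\alpha$ can be removed.

**Corollary 1.** *For all $m>0$ and $\alpha\le\beta$, the optimal ratio for differentiable $m$-strongly convex hitting costs is $\Omega(\Lambda)$ and $O(d\Lambda)$, where*

$$\Lambda=1+\frac{\beta}{\sqrt{\alpha m}}\left(\frac{m+\alpha}{m+\beta}\right)^{1/4}.$$

Indeed, $\Lambda$ has order $N\kappa^{1/4}$ for $m\le\alpha$, order $\sqrt{N\kappa}$ for $\alpha\le m\le\beta$, and order $1+N\sqrt\kappa$ for $m\ge\beta$. The upper bound follows from Theorem 3 in the first two ranges and from (1) in the third. The lower bound follows from Lemma 2 below and the fact that every ratio is at least $1$.

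Setting $\kappa=1$ in Theorems 1(b) and 3 gives a second consequence.

**Corollary 2.** *For movement cost $\frac12\|x_t-x_{t-1}\|_2^2$ and $m\le1$, the optimal randomized ratio for hitting costs with quadratic growth is $\Theta(\min\{d/\sqrt m,\,1/m\})$.*

So the order of the bound $1+4/m$ in [16] can be improved exactly when $d=o(m^{-1/2})$.

Several questions remain open. Our algorithms are not computationally efficient, since the Tracker has exponentially many states in $d$. We have not determined the leading constants, the exact dependence on $d$ when $\alpha<m<\beta$, or the deterministic ratio below dimension ten.

# Appendices

All proofs use the normalization of Section 2. We write $|\cdot|$ for the $\ell_2$ norm. We first record some standard facts.

**Lemma 1.** *For all $x,x',y$,*

$$\tfrac12\|F(x)-F(y)\|_*^2\le D(x\|y)\le\|F(x)-F(y)\|_*\|x-y\|,\tag{3}$$

$$\sqrt{D(x'\|y)}\le\sqrt{D(x\|y)}+\|x'-x\|,\tag{4}$$

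*and $\|F(x)-F(y)\|_*\le\|x-y\|$.*

*Proof.* Expanding the definitions gives the three-point identity

$$D(x'\|y)=D(x\|y)+\langle F(x)-F(y),x'-x\rangle+D(x'\|x).\tag{5}$$

The left side is nonnegative, and the last term is at most $\frac12\|x'-x\|^2$. Minimizing the resulting bound over $x'$ gives the first inequality in (3). Inserting that inequality in (5) gives (4). Taking $x'=y$ in (5) gives the second inequality in (3). The last claim follows from (3) and $D(x\|y)\le\frac12\|x-y\|^2$. ∎

Both lower bounds start at $x_0=0$ and use a potential

$$h=(1-\alpha)H+\tfrac\alpha2|\cdot|^2,\tag{6}$$

where $H$ is convex and $1$-smooth. Such an $h$ is $\alpha$-strongly convex and $1$-smooth. Also $D_h\ge D_H$, because $D_H(x'\|x)\le\frac12|x'-x|^2$.

## A Proof of Theorem 1

For a polytope $P$, let $H(x)=\max_{p\in P}\{\langle p,x\rangle-\frac12|p|^2\}$. This function is convex. Its gradient is the Euclidean projection $\Pi$ onto $P$, so it is $1$-smooth. With $p=\Pi x$ we have $D_H(x'\|x)=H(x')-\langle p,x'\rangle+\frac12|p|^2$. The potential (6) therefore satisfies

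$$D(x'\|x)\ge\langle p'-\Pi x,\,x'\rangle-\tfrac12|p'|^2\quad\text{for all }p'\in P,\tag{7}$$

$$D(x'\|x)=\tfrac1{2\kappa}|x'-x|^2\quad\text{if }\Pi x'=\Pi x.\tag{8}$$

We use random instances. It suffices to bound the learner's expected cost from below and the offline cost of every realization from above. The first instance handles small dimensions.

**Lemma 2.** *For all $d\ge1$, $N>0$ and $\kappa\ge1$, there is a potential for which every randomized algorithm has ratio $\Omega\big(N\sqrt{(\kappa+N\sqrt\kappa)/(1+N)}\big)$ on differentiable $m$-strongly convex costs.*

*Proof.* Let $e$ be a unit vector, $P=[-e,e]$, $r\ge1$, and $\sigma$ a uniform sign. The instance has $\lceil N\rceil+\lceil N/\sqrt\kappa\rceil$ rounds. The last hitting cost is $\max\{4,m\}\,|x-\sigma(1+r)e|^2$, and all others are $\frac m2|x|^2$.

Let $x$ and $x'$ be the learner's last two actions, and put $\delta=|x'-\sigma(1+r)e|$. By (7) with $p'=\sigma e$, the last round costs at least

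$$(1+r)\big(1-\sigma\langle\Pi x,e\rangle\big)-\tfrac12-2\delta+4\delta^2.$$

Since $x$ is independent of $\sigma$ and $4\delta^2-2\delta\ge-\frac14$, the expected cost is at least $r$.

The offline solution walks to $\sigma e$ in $\lceil N\rceil$ equal steps, at cost $O((1+N)/N^2)$. It then walks to $\sigma(1+r)e$ in $n=\lceil N/\sqrt\kappa\rceil$ equal steps. By (8), this second leg costs at most

$$\frac{r^2}{2\kappa n}+\frac{(n-1)(1+r)^2}{2N^2}\lesssim\frac{r^2}{\kappa+N\sqrt\kappa}.$$

Choosing $r^2=(\kappa+N\sqrt\kappa)(1+N)/N^2\ge1$ proves the lemma. ∎

Now assume $N\ge\sqrt\kappa$. Lemma 2 gives $\Omega(N\kappa^{1/4})$, which proves both parts of Theorem 1 for $d<8$. From here on let $d\ge8$, let $k$ be an integer with $1\le k\le(d-2)/6$, and let $r\ge20$.

**The potential.** On the unit sphere of $\mathbb R^n$, a cap $\{u':\langle u,u'\rangle\ge\frac12\}$ has measure at most $e^{-n/8}$ [1, Lemma 2.2]. A maximal family of unit vectors with pairwise inner products at most $\frac12$ therefore has at least $e^{n/8}\ge2^{n/6}$ members. Take such vectors $u_a\in\mathbb R^{d-2}$, indexed by $a\in\{\pm1\}^k$. In $\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, let $P$ be the convex hull of

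$$p_a=(0,u_a,0)\quad(a\in\{\pm1\}^k),\qquad p^{\pm}=\big(\tfrac12,\,0,\,\pm\tfrac12\sqrt r\big).$$

All these vertices have squared norm at most $(r+1)/4$, so $P$ has diameter at most $\sqrt{r+1}$.

For $|w|\le\sqrt r$, put $y_a(w)=(r,(r+1)u_a,w)$. The vector $y_a(w)-p_a=(r,ru_a,w)$ has inner product $r$ with $p_a$ and at most $r$ with every other vertex. It thus lies in the normal cone of $P$ at $p_a$, and $\Pi=p_a$ on the segment from $p_a$ to $y_a(w)$.

**The instance for (a).** Draw $\sigma\in\{\pm1\}^k$ uniformly, and define

$$A_i=\{a:a_l=\sigma_l\text{ for all }l\le i\},\qquad K_i=\operatorname{conv}\{y_a(\sigma_i\sqrt r):a\in A_i\}.$$

There are $\lceil N\rceil+\lceil N/\sqrt\kappa\rceil$ initial rounds, followed by $k$ stages of $\lceil N/\sqrt{\kappa r}\rceil$ rounds each. The last round of stage $i$ has hitting cost $\frac m2|x|^2+(r+1)\operatorname{dist}(x,K_i)^2$. All other rounds have hitting cost $\frac m2|x|^2$. These functions are differentiable and $m$-strongly convex.

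**The learner's cost.** Suppose the learner moves from $x$ to $x'$ in the last round of stage $i$. Write $\Pi x$ as a convex combination of the vertices, by a rule that depends only on $x$. Call $p^{-\sigma_i}$ and the vertices $p_a$ with $a_i\ne\sigma_i$ *bad*, and let $\lambda$ be their total weight. Since $x$ is independent of $\sigma_i$, we have $\mathbb E\lambda=\frac12$.

Let $y$ be the point of $K_i$ nearest to $x'$, and let $\delta=|x'-y|$. Every vertex has inner product at most $r+1$ with $y$, and every bad vertex has inner product at most $(r+1)/2$. The point $p'=p^{\sigma_i}$ satisfies $\langle p',y\rangle=r$. By (7), the round costs at least

$$r-(r+1)\Big(1-\frac\lambda2\Big)-\frac{r+1}8-\delta\sqrt{r+1}+(r+1)\delta^2\ \ge\ (r+1)\Big(\frac\lambda2-\frac18\Big)-\frac54.\tag{9}$$

For $r\ge20$ the expectation is at least $r/16$. The learner's expected total cost is therefore at least $kr/16$.

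**The offline cost.** The offline solution walks to $p_\sigma$ in $\lceil N\rceil$ equal steps, at cost $O(1/N)$. It spends the remaining initial rounds walking to $y_\sigma(0)$, which by (8) costs $O(r^2/(N\sqrt\kappa))$. In stage $i$ it walks to $y_\sigma(\sigma_i\sqrt r)\in K_i$ in $n=\lceil N/\sqrt{\kappa r}\rceil$ equal steps. By (8), each stage costs

$$O\Big(\frac r{\kappa n}+\frac{nr^2}{N^2}\Big)=O\Big(\frac{r^{3/2}}{N\sqrt\kappa}+\frac{r^2}{N^2}\Big).$$

Hence

$$N\cdot cost(OPT)\lesssim1+\frac{r^2}{\sqrt\kappa}+\frac{kr^2}N+\frac{kr^{3/2}}{\sqrt\kappa}.\tag{10}$$

Choose

$$k=\big\lfloor\min\{(d-2)/6,\sqrt\kappa\}\big\rfloor,\qquad r=20\min\big\{\kappa^{1/4},\sqrt{N/k},(\kappa/k^2)^{1/3}\big\}.$$

Then $r\ge20$, since $k\le\sqrt\kappa\le N$, and the right side of (10) is $O(1)$. The ratio is at least a constant times

$$Nkr\ge N\min\big\{k\kappa^{1/4},\sqrt{kN},(k\kappa)^{1/3}\big\}.$$

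Either $k\gtrsim d$, or $k\gtrsim\sqrt\kappa$ and all three terms are $\Omega(\sqrt\kappa)$. In both cases the ratio is $\Omega(N\Gamma)$.

**Part (b).** Keep the potential and the initial rounds, but let each stage be a single round. Let $K_i$ be the finite set $\{y_a(0):a\in A_i\}$, and let $v$ be its lexicographically first point. Stage $i$ has hitting cost $\frac m2|x-v|^2+(r+1)\operatorname{dist}(x,K_i)^2$, which has quadratic growth about $v$.

If $y=y_a(0)$ is a point of $K_i$ nearest to $x'$, take $p'=p_a$. Then $\langle p',y\rangle\ge r$, and the bounds on the other inner products still hold. So (9) remains valid. The offline solution stays at $y_\sigma(0)$ during the stages, so (10) holds without its last term. Choose $k=\lfloor\min\{(d-2)/6,N\}\rfloor$ and $r=20\min\{\kappa^{1/4},\sqrt{N/k}\}$. The ratio is then $\Omega(N\min\{k\kappa^{1/4},\sqrt{kN}\})=\Omega(N\Gamma')$. ∎

## B Proof of Theorem 2

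Write $x=(u,w)\in\mathbb R^9\times\mathbb R$. If $d>10$, the functions $H$ and $V$ below ignore the other coordinates, and the offline solutions keep them at zero.

**The potential.** Fix smooth compactly supported functions $\phi$ and $\chi$ with $\phi(u)=1-|u|^2$ for $|u|\le1$ and $\chi(w)=w^2$ for $|w|\le2$. Fix a smooth $\theta$ that vanishes on $[-1,1]$, with $0\le\theta''\le1$ and with $\theta''(w)=1$ for $|w|\ge2$. Put

$$H_0(u,w)=\phi(u)^2\chi(w)+A|u|^2+A\theta(w).$$

The second derivative of the first term in direction $(\dot u,\dot w)$ is

$$\phi^2\chi''\dot w^2+4\phi\chi'\langle\nabla\phi,\dot u\rangle\dot w+\chi\,\nabla^2(\phi^2)[\dot u,\dot u].$$

For $|w|\le2$ we have $\chi''=2$, so by the AM-GM inequality this is at least $\phi^2\dot w^2-O(|\dot u|^2)$. Everywhere its absolute value is $O(|\dot u|^2+\dot w^2)$. Hence, for a large absolute constant $A$, the second derivative of $H_0$ is everywhere at least $|\dot u|^2+\phi^2\dot w^2$, and $H_0$ is $L$-smooth for an absolute constant $L$.

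Use $H=H_0/L$ in (6). Taylor's formula and strong convexity give

$$D\big((u',w')\,\|\,(u,w)\big)\gtrsim|u'-u|^2+\Big(\alpha+\min_{[u,u']}\phi^2\Big)(w'-w)^2.\tag{11}$$

For a unit vector $a\in\mathbb R^9$, the function $H$ is constant on $\{a\}\times[-1,1]$. A move within this segment therefore costs exactly $\frac\alpha2(w'-w)^2$.

**The adversary.** Let $n=\sqrt{\alpha/m}$. The assumption $m\le\alpha^3$ gives $n\ge1/\alpha$. Define the *depth* of $(u,w)$ as $\max\{1-|u|,\sqrt\alpha\}$. It is at most $1$ and is $1$-Lipschitz in $u$.

After one initial round with hitting cost $\frac m2|x|^2$, play proceeds in stages. In the $\tau$-th round of a stage, let $(u,w)$ be the learner's previous action and $\delta=\delta_\tau$ its depth.

- If $\tau<n\delta^2$, present $\frac m2|x|^2$.
- Otherwise choose a unit vector $e$ with $u=|u|e$ and a sign $\sigma$ with $\sigma w\le0$. End the stage by presenting $\frac m2|x|^2+V(x)^2$, where

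$$V(u',w')=\max\Big\{0,\ 1-\frac{1-\langle e,u'\rangle}{4\delta}-\sigma w'\Big\}.$$

Each stage has at most $\lceil n\rceil$ rounds. All hitting costs are differentiable and $m$-strongly convex.

**The learner's cost.** We first show that the last round of a stage costs $\Omega(\delta^2)$. Let $(u',w')$ be the learner's response. If $|u'-u|\ge\delta/2$, the claim follows from (11). Otherwise $1-\langle e,u'\rangle\le3\delta/2$, so $V\ge\frac58-\sigma w'$. If $\sigma w'\le\frac14$, the hitting cost is at least $\frac9{64}$. In the remaining case $|w'-w|\ge\frac14$. Then either $\delta^2=\alpha$, or $\delta=1-|u|$ and $\phi\ge\delta/2$ on $[u,u']$. Either way (11) gives the claim.

It follows that a stage of length $\tau$ costs $\Omega(\tau/n)$. For $\tau=1$ this holds because $\delta^2\ge\alpha\ge1/n$. For $\tau\ge2$, the stage did not end in round $\tau-1$, so

$$\frac{\tau-1}n<\delta_{\tau-1}^2\le2\delta_\tau^2+2(\delta_\tau-\delta_{\tau-1})^2.$$

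The learner pays $\Omega(\delta_\tau^2)$ in round $\tau$, and by (11) it pays $\Omega((\delta_\tau-\delta_{\tau-1})^2)$ in round $\tau-1$. Complete stages of total length $T$ thus cost $\Omega(T/n)$.

**The offline cost.** As in classical lower bounds [15], we average over a family of offline solutions. Fix the sequence of hitting costs produced above, and draw $a$ uniformly from the unit sphere of $\mathbb R^9$. The offline solution jumps to $(a,0)$ in the initial round and remains in $\{a\}\times[-1,1]$.

Consider a stage of length $\tau$ with final parameters $e,\sigma,\delta$. If $1-\langle e,a\rangle<8\delta$, the solution walks to $(a,\sigma)$ in $\tau$ equal steps. Otherwise it stays still. In both cases $V=0$ at its final position, so its hitting cost in the stage is at most $m\tau$.

The first case means $|a-e|<4\sqrt\delta$, which has probability $O(\delta^4)$ on this eight-dimensional sphere. Since $\delta^2\le\tau/n$, the expected movement cost in the stage is

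$$O(\delta^4\alpha/\tau)=O(\alpha\tau/n^2)=O(m\tau).$$

Hence $cost(OPT)\lesssim1+mT$. Letting $T\to\infty$ gives the ratio $\Omega(1/(mn))=\Omega(N\sqrt\kappa)$. ∎

## C Proof of Theorem 3

We analyze the Tracker first, then the budgets, and then the anchors. The lemmas hold for every integer $1\le b\le N$.

**Lemma 3.** *Let $L_0\le L_1\le\dots\le L_J\le L_0+R\mathbf 1$ be fixed vectors in $\mathbb R^n$, ordered coordinatewise. Let $\xi_1,\dots,\xi_n\sim\Phi_n$ be independent. The expected number of changes of the leader $\arg\min_i\{L_j(i)+\xi_i\}$ is at most $2R\ln(n+1)$.*

*Proof.* Assume $n\ge2$. Ties have probability zero. Inserting intermediate vectors cannot reduce the number of changes, so assume that each step raises one coordinate $i$, from $a$ to $a'$. Let $Y$ be the least perturbed value among the other coordinates. It is independent of $\xi_i$, and the leader changes exactly when $Y-a'<\xi_i<Y-a$.

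Almost everywhere on $\mathbb R$ we have $\Phi_n'\le\ln(n+1)(\Phi_n+1/n)$. The probability of a change is therefore

$$\mathbb E\int_a^{a'}\Phi_n'(Y-x)\,dx\le\ln(n+1)\left(\int_a^{a'}\Pr[x+\xi_i<Y]\,dx+\frac{a'-a}n\right).$$

The integral on the right is the expected increase of the perturbed minimum in this step. These increases sum to at most $R$. The terms $(a'-a)/n$ also sum to at most $R$. ∎

**Lemma 4.** *Fix losses $\ell_1,\dots,\ell_J$ with $J\le S$. Suppose that some regular sequence $(u_j^*)$ has $\sum_j\ell_j(u_j^*)\le1$. Then the Tracker satisfies*

$$\sum_j\ell_j(u_j)\le5\ \text{ always},\qquad \mathbb E\sum_{j\ge2}\rho(u_j,u_{j-1})^3\lesssim d.$$

*Proof.* Each $W_j$ is $1$-Lipschitz for $\mathsf d$, and hence $W_j\ge W_{j-1}$.

We claim that $W_j\le4$. Follow $(u_j^*)$ by a sequence of states as follows. Initially, and whenever $\rho(u_j^*,s_k)>2^{1-k}$, set $s_k$ to a point of $\mathcal N_k$ within $2^{-k}$ of $u_j^*$. Then $u_j^*$ always lies in the current cell. The points $u_j^*$ at consecutive assignments of $s_k$ are more than $2^{-k}$ apart. By regularity, $s_k$ changes at most $4^k$ times. Counting the losses, these changes, and a final move to an arbitrary state gives

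$$W_j\le1+\sum_k(4/6)^k+\sum_k6^{-k}\le4.$$

*Loss.* Since all $\xi_{k,i}\in(0,1)$, we have $G(s')-G(s)<\mathsf d(s',s)$ whenever $s'\ne s$. Suppose the minimum defining $W_j(s^j)$ were attained at some $s'\ne s^j$. Then

$$W_j(s')+G(s')\le W_j(s^j)-\mathsf d(s',s^j)+G(s')<W_j(s^j)+G(s^j),$$

contradicting the choice of $s^j$. So the minimum is attained at $s^j$. Writing $\mu_j=\min(W_j+G)$, we get

$$\bar\ell_j(s^j)=W_j(s^j)-W_{j-1}(s^j)\le\mu_j-\mu_{j-1}.$$

In particular $C(s^j)$ is nonempty. Summing gives $\sum_j\ell_j(u_j)\le\mu_J-\mu_0+J/S\le5$.

*Movement.* Let $X_k$ count the changes of $s_k^j$. Condition on the perturbations at all other levels, and set

$$L_j(i)=6^k\min_{s:\,s_k=i}\Big\{W_j(s)+\sum_{l\ne k}6^{-l}\xi_{l,s_l}\Big\}.$$

Then $s_k^j$ minimizes $L_j(i)+\xi_{k,i}$. Lemma 3 applies with $R=4\cdot6^k$ and gives $\mathbb EX_k\lesssim dk6^k$.

If $s^j$ and $s^{j-1}$ first differ at level $k$, then $\rho(u_j,u_{j-1})\le2^{3-k}$. For $k\ge2$ this holds because both points are within $2^{2-k}$ of the common coordinate $s_{k-1}$. For $k=1$ it follows from the diameter of $B$. If the two states agree, the distance is at most $2^{2-K}$. Hence

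$$\mathbb E\sum_{j\ge2}\rho(u_j,u_{j-1})^3\lesssim S8^{-K}+d\sum_kk(6/8)^k\lesssim d.\qquad∎$$

Now fix offline actions $y_1,\dots,y_T$ of finite total cost $Q$, with $y_0=x_0$. Let $Q_t$ be their cost in round $t$. We may assume that the last epoch is complete. Otherwise append rounds whose hitting cost is $0$ at $y_T$ and $\infty$ elsewhere. These costs are convex and have quadratic growth. They leave $Q$ unchanged and cannot lower the learner's cost.

**Lemma 5.** *We have $\sum_t\|\Delta c_t\|^2\lesssim\kappa Q$ and $\sum_t\|\Delta q_t\|_*^2\lesssim Q$. The budgets of all phases sum to $O(Q)$.*

*Proof.* Let $e_t=y_t-c_t$. Then $e_0=0$ and

$$e_t=(1-\omega)e_{t-1}+r_t,\qquad r_t=(1-\omega)\Delta y_t+\omega(y_t-v_t).$$

We have $\|\Delta y_t\|^2\le2\kappa Q_t$ and $\omega^2\|y_t-v_t\|^2\le2\omega^2N^2Q_t\le2\kappa Q_t$. So $\sum\|r_t\|^2\lesssim\kappa Q$. Minkowski's inequality applied to the recursion gives $\omega^2\sum\|e_t\|^2\le\sum\|r_t\|^2$. Since $\Delta e_t=r_t-\omega e_{t-1}$ and $\Delta c_t=\Delta y_t-\Delta e_t$, we obtain

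$$\sum_t\big(\omega^2\|e_t\|^2+\|\Delta e_t\|^2+\|\Delta c_t\|^2\big)\lesssim\kappa Q.$$

Let $p_t=F(y_t)-q_t$. By Lemma 1, both $\|F(y_t)-F(y_{t-1})\|_*^2$ and $N^{-2}\|F(y_t)-F(v_t)\|_*^2$ are at most $2Q_t$. The same argument, with $1/N$ in place of $\omega$, gives

$$\sum_t\big(N^{-2}\|p_t\|_*^2+\|\Delta p_t\|_*^2+\|\Delta q_t\|_*^2\big)\lesssim Q.$$

This proves the first two claims. For the set $I$ of rounds in an epoch, define

$$A=\sum_{t\in I}\Big(Q_t+\frac{\|p_t\|_*^2}{N^2}+\|\Delta p_t\|_*^2+\frac{\omega^2\|e_t\|^2+\|\Delta e_t\|^2}\kappa\Big).$$

These quantities sum to $O(Q)$ over all epochs. We show that every $E>64A$ is feasible throughout the epoch, using the points $z'_j=y_{jb}$. By (2), their losses satisfy $\sum_jg_j(y_{jb})\le\sum_IQ_t\le A$.

For the dual coordinate, $N\le|I|\le2N$ gives

$$\sum_I\|\Delta p_t\|_*\le\sqrt{2NA},\qquad \min_I\|p_t\|_*\le\sqrt{NA},\qquad\text{so}\quad\max_I\|p_t\|_*\le3\sqrt{NA}.$$

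For the primal coordinate, put $\nu_t=(\|e_t\|+\|e_{t-1}\|)\|\Delta e_t\|$. Then

$$\nu_t\le2\|e_t\|\|\Delta e_t\|+\|\Delta e_t\|^2\le\omega^{-1}\big(\omega^2\|e_t\|^2+2\|\Delta e_t\|^2\big),$$

so $\sum_I\nu_t\le2\kappa A/\omega$. Since $\omega N\ge1$, we have $\min_I\|e_t\|^2\le\kappa A/(\omega^2N)\le\kappa A/\omega$. The quantity $\|e_t\|^2$ changes by at most $\nu_t$ in round $t$, so $\max_I\|e_t\|^2\le3\kappa A/\omega$. Thus all the points $\zeta_j^E(y_{jb})$ lie in $B$.

To check regularity, we use the inequality

$$\|e_t-e_s\|^2\le16\sum_{s<i\le t}\nu_i\qquad(s<t).$$

To see it, let $\delta=\|e_t-e_s\|$. One of the two endpoints has norm at least $\delta/2$. Follow the sequence from that endpoint toward the other until it is first at distance at least $\delta/4$ from where it began. These steps have total length at least $\delta/4$, and each starts at a point of norm at least $\delta/4$.

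Along any subsequence of the points $\zeta_j^E(y_{jb})$, the sum of squared $\rho$-distances is therefore at most

$$\frac{\sum_I\|\Delta p_t\|_*}{\sqrt{NE}}+\frac{16\sum_I\nu_t}{\kappa E/\omega}\le\sqrt{\frac{2A}E}+\frac{32A}E<1.$$

So $E_j^*\le64A$ throughout the epoch. Its phases have budgets that are distinct powers of $2$, each at most $128A$, and these sum to at most $256A$. ∎

Set $z_0=x_0$, and write

$$\hat p_j=F(z_j)-q_{jb},\qquad \hat e_j=z_j-c_{jb},\qquad R_b=N^2/b+b\kappa.$$

**Lemma 6.** *The anchors always satisfy $\sum_jg_j(z_j)\lesssim Q$ and $\sum_j\|\Delta z_j\|^2\lesssim R_bQ$. Moreover,*

$$\mathbb E\sum_j\|\Delta\hat p_j\|_*^2\lesssim dNQ,\qquad \mathbb E\sum_j\|\Delta\hat p_j\|_*\|\Delta\hat e_j\|\lesssim d\sqrt{N\kappa/\omega}\;Q,\tag{12}$$

$$\mathbb E\sum_jD(z_j\|z_{j-1})\lesssim\min\big\{R_b,\sqrt{dNR_b}\big\}\,Q.\tag{13}$$

*Proof.* First consider a block with budget $0$. The function $g_j$ is lower semicontinuous. This is clear for $b=1$. For $b>1$ it is $f_{jb}$ plus a function of the form $\inf_w\{\tilde g(w)+\|z-w\|^2/(2\kappa)\}$ with $\tilde g\ge0$, and the square root of such a function is Lipschitz. Letting $E\to0$ in the definition of feasibility now gives $g_j(c_{jb})=0$ and $F(c_{jb})=q_{jb}$. So $g_j(z_j)=0$ and $\hat p_j=\hat e_j=0$. Also $\hat p_0=\hat e_0=0$, so we assign budget $0$ to $j=0$.

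Next consider a phase with budget $E$. This budget is feasible at the last block of the phase, so Lemma 4 applies. The phase contributes at most $5E$ to $\sum g_j(z_j)$, and Lemma 5 gives the first claim.

If blocks $j-1$ and $j$ both lie in this phase, let $\rho_j\le2$ be the distance between the Tracker's outputs. Then

$$\|\Delta\hat p_j\|_*\le\sqrt{NE}\,\rho_j^2,\qquad\|\Delta\hat e_j\|\le\sqrt{\kappa E/\omega}\,\rho_j.$$

By Lemma 4, such pairs contribute $O(dNE)$ and $O(d\sqrt{N\kappa/\omega}\,E)$ to the two expectations in (12). Any other pair of consecutive blocks, with budgets $E$ and $E'$, satisfies

$$\|\Delta\hat p_j\|_*\le\sqrt N\big(\sqrt E+\sqrt{E'}\big),\qquad\|\Delta\hat e_j\|\le\sqrt{\kappa/\omega}\,\big(\sqrt E+\sqrt{E'}\big),$$

because all outputs lie in $B$. Each phase takes part in at most two such pairs. Lemma 5 now gives (12).

To bound $\sum\|\Delta z_j\|^2$, take two paths $w,w'$ in (2), possibly with different endpoints, whose objective values sum to $\gamma$. Quadratic growth gives $\sum_i\|w_i-w_i'\|^2\le4N^2\gamma$, so some $i$ has $\|w_i-w'_i\|^2\le4N^2\gamma/b$. Each path has length at most $\sqrt{2b\kappa\gamma}$. Hence $\|w_b-w'_b\|^2\lesssim R_b\gamma$. Taking infima yields

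$$\|z_j-y_{jb}\|^2\lesssim R_b\big(g_j(z_j)+g_j(y_{jb})\big).$$

The right side sums to $O(R_bQ)$. Also $\sum_j\|y_{jb}-y_{(j-1)b}\|^2\le2b\kappa Q$. The triangle inequality gives $\sum\|\Delta z_j\|^2\lesssim R_bQ$.

The first bound in (13) follows from smoothness. For the second, Lemma 5 gives $\sum_j\|q_{jb}-q_{(j-1)b}\|_*^2\lesssim bQ\le NQ$. With (12), this implies $\mathbb E\sum_j\|F(z_j)-F(z_{j-1})\|_*^2\lesssim dNQ$. Now apply (3) and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.* Let $b=1$. By Lemma 6, the hitting cost is $O(Q)$. If $\alpha\le m\le\beta$, then $R_1\le2\kappa$, and (13) gives the ratio $O(\sqrt{dN\kappa})$.

If $m\le\alpha$, then $R_1\le2N^2$, and (13) gives the ratio $O(N\min\{N,\sqrt{dN}\})$. For the remaining term of $\Gamma'$, use (3) to write

$$D(z_t\|z_{t-1})\le\|\Delta q_t\|_*\|\Delta z_t\|+\|\Delta\hat p_t\|_*\|\Delta c_t\|+\|\Delta\hat p_t\|_*\|\Delta\hat e_t\|.$$

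Sum over $t$, take expectations, and apply Cauchy–Schwarz to the first two terms. Lemmas 5 and 6, with $\omega=\sqrt\kappa/N$, give

$$\mathbb E\sum_tD(z_t\|z_{t-1})\lesssim\big(N+\sqrt{dN\kappa}+dN\kappa^{1/4}\big)Q\lesssim dN\kappa^{1/4}Q.$$

The last step uses $\sqrt\kappa\le N$. Since the offline actions were arbitrary, the theorem follows. ∎

## D Proof of Theorem 4

It remains to bound the cost of the steps between anchors.

**Lemma 7.** *For convex hitting costs, the cost of Anchored Descent in block $j$ is at most*

$$2D(z_j\|z_{j-1})+\big(2+16(b-1)\kappa\big)\,g_j(z_j).$$

*Proof.* Renumber the rounds of the block as $1,\dots,b$, so that $x_0=z_{j-1}$ and $x_b=z_j$. Take any path $w_1,\dots,w_b=z_j$ with finite objective value in (2), and let $L=\sum_{i=2}^b\|\Delta w_i\|$. Let $C_i$ be the learner's cost in the first $i$ rounds, and put

$$\Psi_i=C_{i-1}+f_i(w_i)+D(w_i\|x_{i-1}).$$

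The cost of the block is $\Psi_b$.

For $i<b$, optimality of $x_i$ gives $F(x_{i-1})-F(x_i)\in\partial f_i(x_i)$. The subgradient inequality and (5) yield

$$f_i(x_i)+D(x_i\|x_{i-1})+D(w_i\|x_i)\le f_i(w_i)+D(w_i\|x_{i-1}).$$

This says that $C_i+D(w_i\|x_i)\le\Psi_i$.

We use the elementary inequality $\sqrt{(s+l)^2+c}\le\sqrt{s^2+c}+l$ for $s,l,c\ge0$. Combined with (4), it gives, for every $c\ge0$,

$$\sqrt{\Psi_{i+1}+c}\le\sqrt{\Psi_i+f_{i+1}(w_{i+1})+c}+\|\Delta w_{i+1}\|.$$

Iterate this from $i=b-1$ down to $i=1$. Then apply (4) once more, using $\|w_1-z_j\|\le L$:

$$\sqrt{\Psi_b}\le\sqrt{D(w_1\|z_{j-1})+\sum_if_i(w_i)}+L\le\sqrt{D(z_j\|z_{j-1})+\sum_if_i(w_i)}+2L.$$

Square both sides, use $L^2\le(b-1)\sum_i\|\Delta w_i\|^2$, and take the infimum over paths. ∎

*Proof of Theorem 4.* For $b=1$, Anchored Descent is Dual Tracking. Theorem 3 therefore covers the cases where the smallest term of $\Gamma$ is $d\kappa^{1/4}$ or $\sqrt{dN}$.

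For $1\le b\le N/\sqrt\kappa$ we have $R_b\le2N^2/b$. Lemmas 6 and 7 bound the competitive ratio by

$$O\Big(b\kappa+\min\big\{N^2/b,\ \sqrt{dN^3/b}\big\}\Big).\tag{14}$$

With $b=\lfloor N/\sqrt\kappa\rfloor\ge1$, this is $O(N\sqrt\kappa)$.

Finally, suppose $(d\kappa)^{1/3}$ is the smallest term, and let $b^*=N(d/\kappa^2)^{1/3}$. The inequality $(d\kappa)^{1/3}\le\sqrt{dN}$ gives $b^*\ge1$. The inequality $(d\kappa)^{1/3}\le\sqrt\kappa$ gives $b^*\le N/\sqrt\kappa$. So (14) applies with $b=\lfloor b^*\rfloor\ge b^*/2$. Since

$$b^*\kappa=\sqrt{dN^3/b^*}=N(d\kappa)^{1/3},$$

the ratio is $O(N(d\kappa)^{1/3})$. ∎
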